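# A Superpolynomial Lower Bound for Randomized Methods on Strongly Regular Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $g$ be a bijection of $\mathbb R^n$ with $\operatorname{Lip}(g)\operatorname{Lip}(g^{-1})\le K$, so that the equation $g(x)=0$ is strongly regular everywhere. Assume that $N=\min\{n,K\}$ exceeds an absolute constant. We prove that every method, deterministic or randomized, needs in the worst case at least $K^{c\log N/\log\log N}$ evaluations to halve the residual with probability greater than $1/10$. Here $c>0$ is an absolute constant. The evaluations are exact and may include all local derivative information. The hard maps are semismooth, and analytic near the solution. Thus Lipschitz continuity and strong regularity do not suffice for a method whose cost is polynomial in the dimension and the condition number.

**Keywords:** Generalized equations, Pseudo-Lipschitz continuity, Strong regularity, Divided difference, Randomized methods, Oracle complexity.

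## 1 Introduction

Consider the generalized equation

$$0\in f(x)+g(x)+F(x), \tag{1}$$

where $f$ is smooth, $g$ may be nondifferentiable and $F$ is set-valued with closed graph. Cătinaş [2], for $F=\{0\}$, and Geoffroy and Piétrus [3], in general, linearized $f$ by its derivative and $g$ by a divided difference. Alam, Rashid and Alom [1] froze one node of the divided difference and obtained the Regula-falsi-type method

$$0\in f(x_l)+g(x_l)+\big(\nabla f(x_l)+[x_0,x_l;g]\big)(x_{l+1}-x_l)+F(x_{l+1}). \tag{2}$$

Their Theorem 3.1 gives, near a solution $\bar x$, a sequence with

$$\|x_{l+1}-\bar x\|\le\tfrac12\|x_l-\bar x\|. \tag{3}$$

In $\mathbb R^n$, with the usual componentwise divided difference, a step costs at most $n+1$ values of $g$.

This result has two kinds of hypotheses. One is regularity: $(f+g+F)^{-1}$ is pseudo-Lipschitz. The other is a bound on the second order divided differences of $g$, which is a smoothness condition and limits the radius of convergence. Semismooth Newton and secant methods [5,6] require less smoothness, but they too work in a neighborhood determined by the fine structure of the map. We ask whether regularity and Lipschitz continuity alone allow *some* method to achieve (3) at polynomial cost.

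We examine the most favorable case. Let $f=0$ and $F=\{0\}$, and let $g$ be a bijection of $\mathbb R^n$ with $\operatorname{Lip}(g)\operatorname{Lip}(g^{-1})\le K$. The inverse is single-valued and globally Lipschitz, a global form of Robinson's strong regularity [4]. The residual is comparable to the error and has no spurious local minima. The preimage of the segment from $g(x_0)$ to $0$ leads to $\bar x$ and has length at most $K\|x_0-\bar x\|$. If the two Lipschitz bounds are known, search over a net halves the residual with $(1+4K)^n$ evaluations. We allow every method of the following form.

---

**Algorithm 1 (A general local method)**

- Step 1. Draw a random seed and set $l=0$.
- Step 2. Choose a point as an arbitrary function of the seed and the earlier answers.
- Step 3. Receive the germ of $g$ at this point. This counts as one evaluation.
- Step 4. Increase $l$ by one and return to Step 2.

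---

The germ determines the exact value and all classical or generalized derivatives. We show that, when $N=\min\{n,K\}$ is large enough, Algorithm 1 needs in the worst case $K^{c\log N/\log\log N}$ evaluations to halve the residual with probability greater than $1/10$. The answer to the question is therefore negative.

The closest earlier lower bounds concern Brouwer fixed points [7,8,9,10]. They hide the solution at the end of an exponentially long path, whereas a bi-Lipschitz map always has the short path described above. Kornowski and Shamir [11] proved randomized lower bounds for approaching stationary points of real-valued Lipschitz functions, where no injectivity has to be maintained. Randomization is a serious obstacle to such bounds. It gives an exponential advantage in nonsmooth optimization [12], and random walks mix rapidly on measure-preserving bi-Lipschitz images of a ball, under a curvature condition [13]. We know of no earlier superpolynomial lower bound for randomized inversion of bi-Lipschitz bijections with exact evaluations.

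We borrow several ideas. Pushing points along a path comes from [7,14]. Hidden random paths are used in [8,9], and approximate fixed points in most coordinates appear in [10]. The device of copying an argument into spare coordinates before applying a second shear goes back to Klee [15]. The new part is a recursive construction in which the costs of the levels multiply, while the large factors in their Lipschitz constants do not.

Section 2 fixes notation and proves three elementary lemmas. Section 3 constructs the maps, bounds their condition number and proves the lower bound. Section 4 discusses the scope of the result.

## 2 Notations and Preliminary Results

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Lipschitz constants refer to the maximum norm unless stated otherwise. The distance from $t$ to $\mathbb Z$ is $\langle t\rangle$. We put $\operatorname{cut}(t)=\min\{1,\max\{0,t\}\}$ and $\mathbf 1=(1,\dots,1)$. *Periodic* means invariant under integer translations. The letter $C$ and the sign $\lesssim$ involve absolute constants only.

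**Definition 2.1.** $\mathcal G(n,K)$ is the set of bijections $g$ of $\mathbb R^n$ whose Euclidean Lipschitz constants satisfy $\operatorname{Lip}(g)\operatorname{Lip}(g^{-1})\le K$.

**Definition 2.2.** A *local method* is an instance of Algorithm 1. Two maps give the same answer at $x$ if they agree in a neighborhood of $x$. The chosen points are called *queries*, and an output point counts as a query.

Throughout, $m$ is an integer larger than a suitable absolute constant, and

$$b=12m+1,\qquad q=6m+1,\qquad n_m=b\sum_{j=0}^m(2b)^j\le(2b)^{m+1}.$$

We fix an integer $k\ge n_m$ and put

$$\rho=k^{-2},\quad \eta=k^{-8},\quad A=k^{17},\quad \varepsilon=A^{-6},\quad \kappa=A^{-8}.$$

A vector in $\mathbb R^b$ is called a *block*. For a block $x$, let $d_h(x)$ be the $h$-th smallest of the numbers $\langle x_i\rangle$, with $d_{b+1}=\infty$. For $h\le b$ this function is periodic and 1-Lipschitz. The median $d=d_q$ is the distance to the set $Z$ of blocks with at least $q$ integer coordinates. Since $b=2q-1$, any two sets of $q$ indices meet, and

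$$d(x-t\mathbf 1)+d(x-t'\mathbf 1)\ge\langle t-t'\rangle,\qquad d(x-\tfrac12\mathbf 1)=\tfrac12-d(x). \tag{4}$$

Put

$$\delta(x)=\min_t d(x-t\mathbf 1),\qquad \Omega=\{\delta\le 1/20\},\qquad \chi=\operatorname{cut}(2-40\delta).$$

These are invariant under translations along $\mathbf 1$.

**Definition 2.3.** A block $x$ is *thin* if $d(x)<1/40$. A family of blocks is thin if all its members are thin.

The first lemma reads off the position of a majority of the coordinates.

**Lemma 2.1.** *There is a periodic $C$-Lipschitz map $\mu:\Omega\to\mathbb R/\mathbb Z$ such that*

$$\mu(x+t\mathbf 1)=\mu(x)+t,\qquad \langle\mu(x)-t\rangle\lesssim d(x-t\mathbf 1),\qquad d(x-\mu(x)\mathbf 1)\lesssim\delta(x). \tag{5}$$

*If $x$ is thin, then $\langle\mu(x)\rangle\le3/20$.*

*Proof.* Let $\phi_x(t)=(1/10-d(x-t\mathbf 1))_+$, and choose $t^*$ with $d(x-t^*\mathbf 1)\le1/20$. By (4), the support of $\phi_x$ on the circle lies within $3/20$ of $t^*$. Its integral is at least $1/400$. Let $\mu(x)$ be its barycenter, computed in any open half circle containing the support. The first identity follows, and taking $t^*=0$ gives the last assertion.

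If $x'\in\Omega$ and $|x-x'|\le1/20$, both supports lie within $1/5$ of $t^*$, and $|\phi_x-\phi_{x'}|\le|x-x'|$. This gives the Lipschitz bound, which is trivial for more distant pairs.

If $x\in Z+t\mathbf 1$, then $\phi_x$ is symmetric about $t$, so $\mu(x)=t$. The Lipschitz bound now gives the first inequality in (5). The second follows by choosing $t$ with $d(x-t\mathbf 1)=\delta(x)$. $\square$

A product of a cutoff and a function of $\mu$ is always extended by zero outside $\Omega$. Fix a periodic 1-Lipschitz function $\psi$ with $|\psi|\le1/4$ and $\psi(t)=t$ for $|t|\le1/4$, and put

$$w(x)=\chi(x)\psi(\mu(x)).$$

Then $w$ is $C$-Lipschitz, and it is 1-Lipschitz along $\mathbf 1$. On thin blocks, $\chi=1$ and $w\equiv\mu\pmod 1$.

**Lemma 2.2.** *Let $\varphi:\mathbb R^b\to[-1,1]$ be $L$-Lipschitz, with $L\ge1$, and $(1-\theta)$-Lipschitz along $\mathbf 1$, with $0<\theta\le1$. Then $(x,a)\mapsto(x-a\varphi(x)\mathbf 1,a)$ is a $CL$-Lipschitz bijection of $\mathbb R^b\times[0,1]$ whose inverse is $CL/\theta$-Lipschitz.*

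*Proof.* A preimage of $(y,a)$ has $x=y+t\mathbf 1$ with $t=a\varphi(y+t\mathbf 1)$. The right side is a contraction in $t$ with ratio $1-\theta$, and it is $2L$-Lipschitz in $(y,a)$. $\square$

Below, *uniform in a cube* means uniform on the points of $\eta\mathbb Z^b$ in that cube. Thus our random maps have finitely many realizations.

**Lemma 2.3.** *Let $U$ be uniform in $[0,r]^b$, with $r\le1$. If $0<|c|\le1$, $b/3\le h\le b$ and $\eta\le\nu\lesssim|c|r/k$, then for every block $x$,*

$$\mathbb P\big(d_h(x+cU)\le\nu\big)\le k^{-3m}.$$

*Proof.* Each coordinate is within $\nu$ of an integer with probability at most $C\nu/(|c|r)\lesssim1/k$. By independence, the probability in question is at most $2^b(C/k)^{b/3}\le k^{-b/4}$. $\square$

## 3 Complexity Analysis

The variables will be divided into levels $0,\dots,m$. On each level, an output that is not thin can be obtained only at the end of a hidden path with $k$ segments. A deflecting map keeps queries away from the corners of this path. The deflection is not injective, so its argument is first copied to the next level. The copy is accurate as long as the output of that level is thin. Passing one corner therefore requires solving a fresh problem on the next level.

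### 3.1 Two Auxiliary Maps

The first lemma provides the deflection.

**Lemma 3.1.** *There is a random periodic map $\beta:\mathbb R^b\to\mathbb R^b$, with $|\beta|\le\rho/2$ and Lipschitz constant at most $Ck^4$, with the following property. The probability that a local method making at most $k^{m+1}$ queries to $\beta$ queries a point with*

$$d(x+\beta(x))\le2k^{-7} \tag{6}$$

*is at most $1/100$.*

*Proof.* We construct two independent maps, with parameters

$$(H,h,r)=(b,\,8m+1,\,k^{-3})\qquad\text{and}\qquad(H,h,r)=(8m,\,q,\,k^{-5}).$$

In both cases $2h-H\ge4m+1$. Put $\nu=r/k$ and $L=2k^{m+1}$. Let $U_0=0$, and let $U_1,\dots,U_L$ be independent and uniform in $[0,r]^b$. Let $\pi$ be the polygonal path with $\pi(i)=U_i$, extended by constants outside $[0,L]$.

*General position.* We claim that, except with probability $Ck^{5-m}$,

$$d_{4m+1}\big(\pi(t)-c\pi(t')\big)>10\nu\quad\text{whenever } 0\le t'\le t-\tfrac1{10},\ t\le L,\ 0\le c\le1. \tag{7}$$

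Round $t,t',c$ to multiples of $1/k$. This changes the vector by at most $3\nu$ and leaves $t-t'\ge1/11$. Write the rounded vector as $\sum_{i\ge1}c_iU_i$.

Some coefficient satisfies $|c_i|\gtrsim1$. If $t>t'+2$, one of them is at least $1/2$. Otherwise $\sum c_i(i-\lfloor t'\rfloor)\ge t-t'$, and this sum has at most four nonzero terms, with factors at most four. Lemma 2.3 and a union bound over $CL^2k^3$ triples prove the claim.

*The map.* If (7) fails, put $V=0$. Otherwise let

$$e(x,t)=d_h(x-\pi(t)),\qquad \alpha(x)=\nu^{-1}\min_{0\le t\le L}e(x,t),$$

and let $X=\{d_{H+1}\ge2r,\ \alpha\le3\}$. If $x\in X$, at most $H$ coordinates satisfy $\langle x_i\rangle<2r$. Consequently, for $P,P'\in[0,r]^b$,

$$d_h(x-P)<5\nu\ \text{ and }\ d_h(x-P')<5\nu\quad\Longrightarrow\quad d_{4m+1}(P-P')<10\nu. \tag{8}$$

Indeed, the two sets of $h$ matching coordinates lie among those $H$ coordinates. By (7), the set $I_x=\{t\in[0,L]:e(x,t)<5\nu\}$ has diameter at most $1/10$.

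For $x\in X$, let $\vartheta(x)$ be the barycenter of $(4\nu-e(x,\cdot))_+$ on $[0,L]$, and define

$$V(x)=\operatorname{cut}\!\big(d_{H+1}(x)/r-2\big)\,\operatorname{cut}(3-\alpha(x))\;\pi\big(\vartheta(x)+1-\min\{\alpha(x),2\}\big).$$

Put $V=0$ outside $X$. The integral defining the barycenter is $\gtrsim\nu^2/r$. If $x,x'\in X$ and $|x-x'|\le\nu$, both integrands vanish outside $I_x$, so $|\vartheta(x)-\vartheta(x')|\lesssim r\nu^{-2}|x-x'|$. The path is $r$-Lipschitz, $|V|\le r$, and the product of the cutoffs vanishes outside $X$. Hence $V$ is $Ck^2$-Lipschitz.

*Deflection.* Assume (7) and $d_{H+1}(x)\ge3r$, and assume $\vartheta(x)\le L-1$ if $x\in X$. We show that

$$d_h(x-V(x))>\nu/2. \tag{9}$$

Suppose not. If $V(x)$ lies on the path, then $\alpha(x)\le1/2$. Thus $V(x)=\pi(t)$ with $\vartheta(x)+1/2\le t\le L$ and $t\in I_x$, contrary to the diameter bound.

If $V(x)$ does not lie on the path, then $2<\alpha(x)<3$, $\vartheta(x)>1$ and $V(x)=c\pi(\vartheta(x)-1)$ with $0<c<1$. Any $t\in I_x$ satisfies $t\ge\vartheta(x)-1/10$. Applying (8) to $\pi(t)$ and $V(x)$ contradicts (7).

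*Queries.* Fix the seed of a method that queries $V$. Call its $l$-th query $x$, where $l\ge1$, lucky if $e(x,t)\le4\nu$ for some $t\in[2l-1,L]$. Under (7), the germ at a query that is not lucky is determined by $U_1,\dots,U_{2l}$. Moreover $\vartheta\le L-1$ at such a query, if it is defined.

Thus, if (7) holds and no earlier query is lucky, the $l$-th query equals a function of $U_1,\dots,U_{2l-2}$. For $t\ge2l-1$, the point $\pi(t)$ gives weight at least $1/2$ to a later vertex. Apply Lemma 2.3 on a grid of mesh $1/k$ and sum over $l$. The probability that (7) holds and some query is lucky is at most $CL^2k^{1-3m}$.

Finally, let $V_1,V_2$ be the two maps, and put

$$x'=x-V_1(x),\qquad x+\beta(x)=x'-V_2(x').$$

A method querying $\beta$ is a method querying either map, with the other included in its seed. Except with probability $Ck^{5-m}\le1/100$, (9) therefore gives at every query first $d_{8m+1}(x')>k^{-4}/2\ge3k^{-5}$, and then $d(x+\beta(x))>k^{-6}/2\ge2k^{-7}$. The size and Lipschitz bounds follow from those of $V_1,V_2$. $\square$

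We next construct the map with a hidden path. Put $t_i=\frac12+\frac{i}{10k}$ for $0\le i\le k$. Take *increments* $\Delta_0,\dots,\Delta_{k-1}\in[0,c_*/k]^b$, where $c_*\le1/10$ is a small absolute constant. Let $\xi:\mathbb R\to\mathbb R^b$ be the continuous periodic function which is

- zero on $[0,t_0]$,
- affine on $[t_i,t_{i+1}]$, with increment $\Delta_i$,
- constant on $[t_k,0.9]$ and affine on $[0.9,1]$.

The path $\gamma(t)=t\mathbf 1+\xi(t)$ is 2-Lipschitz. Put $\ell(t)=(0.1-\langle t-0.6\rangle/2)_+$ and, for $0\le\sigma\le1$,

$$S(x)=x+\chi(x)\xi(\mu(x)),\qquad P_\sigma(x)=x-\sigma\operatorname{cut}\!\big(2-\delta(x)/\eta\big)\,\ell(\mu(x))\,\mathbf 1.$$

We fix $c_*$ so that $S-\mathrm{id}$ is $\frac12$-Lipschitz. Then $S$ is a bijection with 2-Lipschitz inverse.

Let $Q$ be the odd increasing function that commutes with integer translations and interpolates linearly the values $Q(0)=0$, $Q(\frac12-\frac\eta2)=\frac1{100}$ and $Q(\frac12)=\frac12$. Apply it coordinatewise, so that $d(Qx)=Q(d(x))$, and define

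$$G_\sigma=Q\circ S\circ P_\sigma\circ S^{-1}.$$

By (5), there is an absolute constant $C_1$ such that $\delta(x)<2\eta$ implies $d(x-\mu(x)\mathbf 1)\le C_1\eta$. Call a block $p$ *clear after $t_i$* if $d(p-\gamma(t))>C_1\eta$ for all $t\in[t_i,0.8]$.

**Lemma 3.2.** *The following statements hold.*

(a) *$G_0=Q$ and $G_\sigma(0)=0$. The map $(p,\sigma)\mapsto(G_\sigma(p),\sigma)$ and its inverse are $A$-Lipschitz.*

(b) *If $d(p-\gamma(t_k))>\rho$, then $d(G_1(p))\le1/100$.*

(c) *If two sequences of increments have the same first $i$ terms, and $p$ is clear after $t_i$ for both, then they give the same value $G_\sigma(p)$.*

*Proof.* (a) The identities are immediate. The maps $Q^{\pm1}$ are $C/\eta$-Lipschitz, and Lemma 2.2 gives the same bound for $P_\sigma^{\pm1}$, jointly in $\sigma$. Finally, $C\eta^{-2}\le A$.

(b) Suppose $d(G_1(p))>1/100$. Put $x=S^{-1}p$ and $x'=P_1x$. By (4), $d(Sx'-\frac12\mathbf 1)<\eta/2$. Since $S$ fixes $Z+\frac12\mathbf 1$ pointwise, $d(x'-\frac12\mathbf 1)<\eta$. Hence $\delta(x)<\eta$, and $\mu(x)-\ell(\mu(x))=\mu(x')$ is within $C\eta$ of $1/2$.

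The circle map $t\mapsto t-\ell(t)$ has a 2-Lipschitz inverse and sends $t_k=0.6$ to $1/2$. So $\mu(x)$ is within $C\eta$ of $t_k$. As $p=x+\xi(\mu(x))$, (5) gives $d(p-\gamma(t_k))\le C\eta<\rho$.

(c) If $P_\sigma$ fixes $S^{-1}p$ for both sequences, both values equal $Q(p)$. Otherwise, for one sequence, $x=S^{-1}p$ satisfies $\delta(x)<2\eta$ and $t=\mu(x)\in(0.4,0.8)$. Then $d(p-\gamma(t))=d(x-t\mathbf 1)\le C_1\eta$, so $t<t_i$. Also $\mu(P_\sigma x)\in[0.3,t]$. The two versions of $S$ therefore agree at $x$ and at $P_\sigma x$. $\square$

### 3.2 Construction and Strong Regularity

Write $z\in\mathbb R^{n_m}$ as $(z_0,\dots,z_m)$, where level $j$ consists of $(2b)^j$ blocks. Assign two blocks of level $j+1$ to each scalar coordinate of level $j$. A vector of level $j+1$ is then a pair $(u,v)$ of families of blocks, each indexed by the scalar coordinates of level $j$. Thus $w(u)$ and $w(v)$ are vectors of level $j$. Conversely, $z_j\mathbf 1$ is the family obtained by repeating each coordinate of $z_j$ exactly $b$ times. Maps of $\mathbb R^b$ act blockwise.

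For every word $\omega$ of length at most $m$ over $\{0,\dots,k-1\}$, draw increments $\Delta_{\omega,0},\dots,\Delta_{\omega,k-1}$ uniformly in $[0,c_*/k]^b$. They are independent of each other and of $\beta$. Let $\gamma_\omega$ and $G^\omega_\sigma$ be the resulting paths and maps. For a word of length $j$, define

$$D_{\omega,i}(z_j)=\rho^{-1}\min_{x\text{ a block of }z_j}d(x-\gamma_\omega(t_i))\qquad(0\le i\le k),$$

$$\zeta_{\omega,i}=\min\Big\{10-D_{\omega,i},\ \min_{i<i'\le k}(D_{\omega,i'}-10)\Big\}\qquad(0\le i<k).$$

At most one $\zeta_{\omega,i}$ is positive at any point. The function $\zeta_\omega=\max\{0,\max_i\zeta_{\omega,i}\}$ is $\rho^{-1}$-Lipschitz.

*Downward pass.* Start with the empty word $\omega_0$ and $\tau_0=2$. For $j<m$, let $i_j$ be the index with $\zeta_{\omega_j,i_j}(z_j)>0$, or $0$ if there is none. Put

$$s_j=\min\{4\tau_j,\zeta_{\omega_j}(z_j)\},\qquad \tau_{j+1}=\min\{2,s_j\},\qquad \omega_{j+1}=\omega_ji_j,$$

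$$a_j=\operatorname{cut}(s_j-2),\qquad \lambda_j=\operatorname{cut}(s_j-3).$$

For $j\le m$, put $\Gamma_j=G^{\omega_j}_{\operatorname{cut}(\tau_j-1)}$.

For $j<m$ we also define a map $B_j$ with values on level $j$. If $v_1,\dots,v_b$ are the members of $v$ assigned to the coordinates of one block, the corresponding block of $B_j(v)$ is

$$\Big(\min_{1\le\alpha\le b}\chi(v_\alpha)\Big)\,\beta\big((\mu(v_1),\dots,\mu(v_b))-\gamma_{\omega_j}(t_{i_j})\big).$$

This is well defined because $\beta$ is periodic. The map $B_j$ is $A$-Lipschitz, and $|B_j|\le\rho/2$.

*Upward pass.* Put $p_m=z_m$ and $y_m=\Gamma_m(p_m)$. For $j=m-1,\dots,0$, write $y_{j+1}=(u,v)$ and compute

$$v'=v-a_j(1-\kappa)w(v)\mathbf 1+z_j\mathbf 1, \tag{10}$$

$$p_j=z_j+\lambda_jB_j(v'), \tag{11}$$

$$y_j=\Gamma_j(p_j)+\varepsilon w(u), \tag{12}$$

$$u'=u-\varepsilon^{-1}y_j\mathbf 1. \tag{13}$$

Put $o_{j+1}=(u',v')$ and

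$$\Phi(z)=(y_0,o_1,\dots,o_m).$$

At $z=0$ all $s_j$ vanish, and $\Phi(0)=0$.

If $y_{j+1}$ is thin, then (5) and (10)–(13) give

$$B_j(v')=\beta\big(z_j+\kappa w(v)-\gamma_{\omega_j}(t_{i_j})\big)\quad\text{when }a_j=1, \tag{14}$$

$$\mu(u')\equiv-\varepsilon^{-1}\Gamma_j(p_j)\pmod 1. \tag{15}$$

Identity (14) produces the deflection. Identity (15) shows that small changes in $\Gamma_j(p_j)$ can be read from $u'$ alone, and this will control $\Phi^{-1}$. Since $|p_j-z_j|\le\rho/2$, Lemma 3.2(b) also gives

$$\tau_j=2\ \text{ and }\ D_{\omega_j,k}(z_j)>2\quad\Longrightarrow\quad y_j\text{ is thin}. \tag{16}$$

**Lemma 3.3.** *Every realization of $\Phi$ is a bijection. In the norm $|z|_*=\max_j\varepsilon^j|z_j|$, it is $C^mA^{11}$-Lipschitz and its inverse is $C^mA^{15}$-Lipschitz.*

*Proof.* If $\tau_j=0$, then $s_j=0$ and $\Gamma_j=Q$, so the word $\omega_j$ has no effect. We therefore regard the *state* $(\omega_j,\tau_j)$ as a point of a star of intervals joined at $\tau_j=0$, with its path metric. The index $i_j$ is locally constant where $s_j>0$. Hence the next state and the expressions (10)–(13) are Lipschitz functions of the state and their other arguments.

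To invert $\Phi$, suppose that the state on level $j$, $y_j$ and $(u',v')$ are known. Equation (13) gives $u$, and (12) gives $p_j$. For fixed $v'$, the map $z_j\mapsto\lambda_jB_j(v')$ is $\frac12$-Lipschitz, so (11) has a unique solution $z_j$. This determines the next state, and Lemma 2.2 gives $v$ from (10). We now know $y_{j+1}$ and can continue, ending with $z_m=\Gamma_m^{-1}(y_m)$. Thus $\Phi$ is a bi-Lipschitz bijection.

To estimate the constants, fix a point at which $\Phi$ and all numerical quantities above are differentiable. These points, and their images, have full measure, so it suffices to bound the derivative there from above and below. A dot denotes differentiation in a fixed direction. A nonnegative quantity that vanishes at the point has derivative zero.

Call a level $j<m$ *exceptional* if $a_j>0$ and $y_{j+1}$ is not thin. Then $\tau_{j+1}=2$, and (16) gives $D_{\omega_{j+1},k}(z_{j+1})\le2$. Hence $s_{j'}=0$ for all $j<j'<m$. **There is therefore at most one exceptional level.**

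*Upper bound.* Let $|\dot z|_*\le1$. We have $|\dot\tau_{j+1}|\le|\dot s_j|\le4|\dot\tau_j|+\rho^{-1}|\dot z_j|$, so $|\dot s_j|\le2A\varepsilon^{-j}$. By (10) and (11),

$$|\dot v'|\lesssim A\varepsilon^{-j}+|\dot v|,\qquad |\dot p_j|\lesssim A^2\varepsilon^{-j}+A|\dot v|.$$

If the level is not exceptional, the last term improves to $A\kappa|\dot v|$. Indeed, either $\lambda_j=0$ and $\dot p_j=\dot z_j$, or (14) holds in a neighborhood. As $A^2\kappa=\varepsilon$, (12) gives

$$\varepsilon^j|\dot y_j|\lesssim A^3+\varepsilon^{j+1}|\dot y_{j+1}|.$$

On the exceptional level, the last term has an extra factor $A^2/\varepsilon=A^8$. Since $\varepsilon^m|\dot y_m|\lesssim A^3$, we obtain $\varepsilon^j|\dot y_j|\le C^mA^{11}$ for all $j$. By (10) and (13), the same bound holds for $\varepsilon^j|\dot o_j|$, with a larger $C$.

*Lower bound.* Let $|\dot\Phi|_*\le1$. Write $\dot\Gamma_j$ for the total derivative of $\Gamma_j(p_j)$, and put

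$$Y_j=|\dot y_j|+A^4|\dot\tau_j|,\qquad W_j=|\dot\Gamma_j|+|\dot\tau_j|+|\dot o_{j+1}|.$$

By (13) and (12),

$$|\dot u|\le A^6Y_j+|\dot o_{j+1}|,\qquad W_j\lesssim Y_j+|\dot o_{j+1}|.$$

Lemma 3.2(a) gives $|\dot p_j|\le AW_j$. By (11),

$$|\dot z_j|\le|\dot p_j|+\tfrac\rho2\big(4|\dot\tau_j|+\rho^{-1}|\dot z_j|\big)+A|\dot o_{j+1}|.$$

Hence $|\dot z_j|\lesssim AW_j$ and $|\dot\tau_{j+1}|\le|\dot s_j|\lesssim A^2W_j$.

It remains to bound $\dot v$. If $a_j=0$, then (10) gives $|\dot v|\lesssim AW_j$. If $a_j>0$, Lemma 2.2 gives $|\dot v|\lesssim\kappa^{-1}A^2W_j=A^{10}W_j$. If in addition the level is not exceptional, then (15) holds in a neighborhood. In that case $|\dot\Gamma_j|\lesssim|\dot o_{j+1}|$, and therefore

$$|\dot v|\lesssim A^{10}\big(|\dot\tau_j|+|\dot o_{j+1}|\big)\le A^6Y_j+A^{10}|\dot o_{j+1}|.$$

Since $A^6=\varepsilon^{-1}$, these estimates give

$$\varepsilon^{j+1}Y_{j+1}\lesssim\varepsilon^jY_j+A^{10}$$

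on every level that is not exceptional. On the exceptional level, the first term on the right has an extra factor $A^4$. As $Y_0\le1$, we get $\varepsilon^jY_j\le C^mA^{14}$. The bounds $|\dot z_j|\lesssim AW_j$ for $j<m$ and $|\dot z_m|\le AY_m$ now give $|\dot z|_*\le C^mA^{15}$. $\square$

### 3.3 The Lower Bound

**Lemma 3.4.** *For every local method applied to the random map $\Phi$, with probability at least $9/10$, the block $y_0$ is thin at each of the first $k^m$ queries.*

*Proof.* Number the queries $l=0,\dots,k^m-1$. For a given $l$, let $c_0\dots c_{m-1}$ be its digits in base $k$, most significant first. Put $c_m=0$, $\omega_j^*=c_0\dots c_{j-1}$ and $\gamma_j^*=\gamma_{\omega_j^*}$.

Call $\Delta_{\omega,i}$ *old* if the word $\omega i$ begins with $\omega_j^*i'$ for some $j<m$ and $i'<c_j$. Call it *available* if it is old or $\omega=\omega_m^*$. Increments available at query $l$ are old at query $l+1$. The increment $\Delta_{\omega_j^*,c_j}$ is not old, and for $j<m$ it is not available.

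For the query $z$ with number $l$, consider the following events.

- $E$: for some $j\le m$ and $i>c_j$, we have $D_{\omega_j^*,i}(z_j)\le20$.
- $E_j$, for $j<m$: we have $\omega_j=\omega_j^*$ and $\tau_j\ge1$, and some block of $p_j$ is not clear after $t_{c_j}$ for the path $\gamma_j^*$.

Order the events by $l$, and within one query as $E,E_{m-1},\dots,E_0$. If $E$ does not occur, then $y_0$ is thin by (16). It therefore suffices to bound the probability that there is a first event.

*What a query reveals.* Fix $\beta$, the seed and $z$. Take two realizations with the same available increments, and suppose that $E$ occurs for neither.

We claim that their downward passes give the same states, the same $s_j$, and the same points $\gamma_{\omega_j}(t_{i_j})$ whenever $s_j>0$. Inductively, the state on level $j$ is of one of three kinds:

1. $\tau_j=0$;
2. all increments of $\omega_j$ and of its extensions are old;
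3. $\omega_j=\omega_j^*$.

The first two kinds persist, and the claim is clear for them. For the third, $D_{\omega_j,i}>20$ for $i>c_j$. These quantities do not affect $\zeta_{\omega_j}$, and $\zeta_{\omega_j,i}$ can be positive only for $i\le c_j$. Thus only old increments are used, and the next state is again of one of the three kinds.

In the upward pass, $y_m$ is the same for both realizations. If $y_{j+1}$ is the same, so is $p_j$. If moreover $E_j$ occurs for neither, then $\Gamma_j(p_j)$ is the same. Indeed, either $\Gamma_j=Q$, or all its increments are old, or Lemma 3.2(c) applies. Then $y_j$ and $o_{j+1}$ agree as well.

Each event is a closed condition on $z$, because the states and the $p_j$ are continuous. So if no event occurs for either realization, the two germs of $\Phi$ agree. Induction on $l$ gives two conclusions.

- If no event precedes $E$, the query $z$ equals a fixed function of the old increments.
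- If no event precedes $E_j$, the vector $p_j$ equals a fixed function of the available increments.

*The first event is $E$.* For $i>c_j$, the point $\gamma_j^*(t_i)$ contains $\Delta_{\omega_j^*,c_j}$ with coefficient one. Apply Lemma 2.3 with $r=c_*/k$ and $\nu=20\rho$, and sum over the blocks and $i$. The probability is at most $n_mk^{1-3m}$ for each query.

*The first event is some $E_j$, caused by a block $p$ with $d(p-\gamma_j^*(t_{c_j}))\ge k^{-7}$.* Then $d(p-\gamma_j^*(t))\le C_1\eta$ for some $t\in[t_{c_j}+k^{-7}/3,\,0.8]$. On this interval, the coefficient of $\Delta_{\omega_j^*,c_j}$ in $\gamma_j^*(t)$ is at least $k^{-6}$. Apply Lemma 2.3 with $\nu=(C_1+2)\eta$ on a grid of mesh $\eta$. The probability is at most $n_mk^{8-3m}$ for each query.

Summed over all queries, these two cases have probability at most $2k^{9-2m}\le1/100$. This holds for every $\beta$ and every seed.

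*The first event is some $E_j$, caused by a block $p$ with $d(p-\gamma_j^*(t_{c_j}))<k^{-7}$.* Then $D_{\omega_j,c_j}(z_j)\le1$. Since $E$ has not occurred and $\tau_j\ge1$, we have $i_j=c_j$ and $s_j\ge4$. Hence

$$a_j=\lambda_j=1,\qquad \tau_{j+1}=2,\qquad \omega_{j+1}=\omega_{j+1}^*.$$

The absence of $E$ and (16) show that $y_{j+1}$ is thin. By (11) and (14), the relevant block $x$ of $z_j+\kappa w(v)-\gamma_j^*(t_{c_j})$ satisfies

$$d(x+\beta(x))<k^{-7}+\kappa.$$

Thus $\beta$ has been evaluated at a point satisfying (6).

Now let $\beta$ be random and include all increments in the seed. A germ of $\Phi$ is computed from at most $n_m$ successive germs of $\beta$, one for each block of each $B_j$. No germ is needed when $s_j=0$ or an argument of $\mu$ lies outside $\Omega$, since the corresponding term then vanishes nearby. The whole run is therefore a local method with at most $k^{m+1}$ queries to $\beta$. By Lemma 3.1, the last case has probability at most $1/100$. $\square$

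**Theorem 3.1.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N=\min\{n,K\}\ge N_0$ and*

$$T=K^{c\log N/\log\log N}.$$

*For every local method, deterministic or randomized, there is $g\in\mathcal G(n,K)$ such that, with probability at least $9/10$, each of its first $\lceil T\rceil$ queries $x$ satisfies*

$$\|g(x)\|>\tfrac12\|g(0)\|.$$

*The map $g$ can be taken from a finite family depending only on $n$ and $K$, whose members are semismooth everywhere and real analytic near their zeros.*

*Proof.* Let $k=\lfloor K^{1/444}\rfloor$, and let $m$ be the largest integer with $(24m+2)^{m+1}\le N^{1/444}$. Then $n_m\le\min\{n,k\}$ and $m\gtrsim\log N/\log\log N$. For suitable $c$ and $N_0$, the integer $m$ is large enough and $k^m\ge T$.

Let $R$ multiply level $j$ by $\varepsilon^j$, and put $\Psi=R\Phi R^{-1}$. Passing from the maximum norm to the Euclidean norm costs a factor $\sqrt{n_m}$ in each Lipschitz constant. By Lemma 3.3, the product of the two Euclidean bounds is at most

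$$n_mC^mA^{26}\le k^{444}\le K,$$

because $C^m\le n_m\le k$ for large $m$. Extending $\Psi$ by the identity on the remaining $n-n_m$ coordinates preserves these bounds.

All our maps are semialgebraic on bounded boxes. For the two barycenters this holds because the functions being averaged are jointly piecewise linear, so their integrals and first moments are piecewise polynomial. A locally Lipschitz semialgebraic map is semismooth [16], and a semialgebraic map is analytic outside a closed nowhere dense set. There are finitely many realizations of $\Psi$, and each is a homeomorphism. We can therefore choose $\bar y$ within Euclidean distance $1/100$ of $(\frac12\mathbf 1,0,\dots,0)$ such that every realization is analytic near $\Psi^{-1}(\bar y)$.

Put $g=\Psi-\bar y$. Since $\Psi(0)=0$, we have $\|g(0)\|\le\frac12\sqrt b+\frac1{100}$. If the first block of $\Psi(x)$ is thin, then $q$ of its coordinates are within $1/40$ of integers, and

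$$\|g(x)\|\ge\tfrac{19}{40}\sqrt q-\tfrac1{100}>\tfrac12\|g(0)\|.$$

A query to $g$ is simulated by one query to $\Phi$. By Lemma 3.4, the assertion holds with probability at least $9/10$ over the choice of $g$ and the seed. It therefore holds for at least one fixed $g$. $\square$

**Corollary 3.1.** *Let $n,K,T$ be as in Theorem 3.1. Suppose that for every $g\in\mathcal G(n,K)$ a local method produces from $x_0=0$, with probability at least $1/2$, a sequence satisfying (3). If it uses at most $P$ evaluations per step, including one at the new iterate, then*

$$P\ge T/\lceil\log_2(2K)\rceil.$$

*In particular, no bound on $P$ that is polynomial in $n$ and $K$ can hold for all $n$ and $K$.*

*Proof.* Relation (3) gives $\|g(x_l)\|\le K2^{-l}\|g(0)\|$, so the residual is halved within $\lceil\log_2(2K)\rceil$ steps. Apply Theorem 3.1. For the last assertion, take $K=n$ and let $n\to\infty$. $\square$

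## 4 Concluding Remarks

Convergence theorems for (1), such as those of [1,3], combine regularity with a condition on the quality of a local model. Theorem 3.1 shows that the second ingredient cannot be replaced by Lipschitz continuity if the cost is to remain polynomial in $n$ and $K$. This is so even for square equations with a globally Lipschitz inverse, and even with randomization, exact arithmetic and generalized derivatives. Replacing $g(x)$ by $tg(x/t)$ places the solution as close to the starting point as desired, so a starting radius depending only on $n$ and $K$ does not help.

The bound is superpolynomial but not exponential, and the constants have not been optimized. For large fixed $n$ and $K\to\infty$, with known Lipschitz bounds, the optimal exponent of $K$ lies between $c\log n/\log\log n$ and $n$. We have not determined it. Our proof also does not decide whether the randomized cost is polynomial in $n$ for each fixed $K$.

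## References

1. F. Alam, M.H. Rashid and M.A. Alom, *On the local convergence of Regula-falsi-type method for generalized equations*.
2. E. Cătinaş, *On some iterative methods for solving nonlinear equations*, Rev. Anal. Numér. Théor. Approx., 23 (1994).
3. M.H. Geoffroy and A. Piétrus, *Local convergence of some iterative methods for generalized equations*, J. Math. Anal. Appl., 290 (2004), 497–505.
4. S.M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), 43–62.
5. L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., 58 (1993), 353–367.
6. F.A. Potra, L. Qi and D. Sun, *Secant methods for semismooth equations*, Numer. Math., 80 (1998), 305–324.
7. M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), 379–416.
8. X. Chen and S.-H. Teng, *Paths beyond local search: a nearly tight bound for randomized fixed-point computation*, arXiv:cs/0702088 (2007).
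9. Y. Babichenko, *Query complexity of approximate Nash equilibria*, J. ACM, 63 (2016).
10. A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, Proc. FOCS (2016).
11. G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., 23 (2022).
12. G. Kornowski, *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837 (2026).
13. Y. Abbasi-Yadkori, P.L. Bartlett, V. Gabillon and A. Malek, *Hit-and-Run for sampling and planning in non-convex spaces*, arXiv:1610.08865 (2016).
14. Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc., 88 (1983), 439–445.
15. V.L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., 78 (1955), 30–45.
16. J. Bolte, A. Daniilidis and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), 5–19.
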